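\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title[A short proof of uniform-in-time bounds with fast sampling]{A short proof of uniform-in-time bounds for a contractive hybrid system with fast sampling and small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the uniform-in-time Law of Large Numbers ({\sc lln}) and Central Limit Theorem ({\sc clt}) type results of Dhama and Spiliopoulos for a scalar feedback system that is sampled with period $\delta$ and perturbed by white noise of size $\eps$. We assume that the uncontrolled drift is locally Lipschitz and contracts at a rate exceeding the Lipschitz constant of the feedback, and that the diffusion coefficient is bounded and Lipschitz. For the {\sc clt}, the drift and the feedback also have second derivatives of polynomial growth. These conditions are weaker than the original ones. The proof consists of one elementary moment inequality, used twice, and one explicit corrector that vanishes at the sampling times. It also improves the rate: when $\delta$ is a fixed multiple of $\eps$, the rescaled fluctuations converge in every $L^p$, $p<\infty$, at rate $\eps$ in place of $\sqrt{\eps}$.
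\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the scalar stochastic differential equation ({\sc sde})
\begin{equation}\label{E:SDE}
dX_t^{\eps,\delta}=\left\{f(X_t^{\eps,\delta})+\kappa(X_{\pi(t)}^{\eps,\delta})\right\}dt+\eps\sigma(X_t^{\eps,\delta})\,dW_t,\qquad X_0^{\eps,\delta}=x_0,
\end{equation}
on the whole half-line $t\ge0$, where $W$ is a Brownian motion and $\pi(t)\triangleq\delta\lfloor t/\delta\rfloor$. The equation describes a noisy plant whose controller reads the state every $\delta$ units of time and holds the feedback $\kappa$ constant until the next reading. For small $\eps$ and $\delta$, the state should stay near the solution of the ordinary differential equation ({\sc ode})
\begin{equation}\label{E:ODE}
\frac{dx_t}{dt}=b(x_t),\qquad b\triangleq f+\kappa,
\end{equation}
started at $x_0$. Under contractivity, boundedness and smoothness conditions, Dhama and Spiliopoulos \cite[Theorems 2.5 and 2.6]{DS24} proved that it does so uniformly in time, and that if $\delta/\eps\to\cc\in[0,\infty)$, then $Z_t^{\eps,\delta}\triangleq\eps^{-1}(X_t^{\eps,\delta}-x_t)$ converges, again uniformly in time, to the solution of
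\begin{equation}\label{E:Z}
dZ_t=\left\{Db(x_t)Z_t-\frac{\cc}{2}D\kappa(x_t)b(x_t)\right\}dt+\sigma(x_t)\,dW_t,\qquad Z_0=0.
\end{equation}

Our contribution is a short proof of both theorems. Suppose that $f$ is locally Lipschitz and contracts at a rate larger than the Lipschitz constant of $\kappa$, and that $\sigma$ is bounded and Lipschitz. We show (Theorems \ref{T:LLN} and \ref{T:CLT}) that for $p\ge1$ and $\eps,\delta\in(0,1]$,
\begin{align*}
\sup_{t\ge0}\BE\left[|X_t^{\eps,\delta}-x_t|^p\right]&\le C(\eps^p+\delta^p),\\
\sup_{t\ge0}\BE\left[|Z_t^{\eps,\delta}-Z_t|^p\right]&\le C\left[\eps^p+\frac{\delta^{2p}}{\eps^p}+\left|\frac{\delta}{\eps}-\cc\right|^p\right],
\end{align*}
where the second bound also requires $f$ and $\kappa$ to have second derivatives of polynomial growth. These are the bounds of \cite{DS24} with some of the terms removed.

The difficulty lies in the sampling error $\Delta_t\triangleq X_t^{\eps,\delta}-X_{\pi(t)}^{\eps,\delta}$, which resembles $\frac{\delta}{2}b(x_t)$ only after averaging in time. In \cite{DS24}, this error is split into four terms. Each is integrated against the fundamental solution of the linearized equation, and two of the resulting integrals are compared with Riemann sums. The two theorems rest there on twenty-one lemmas and propositions. We consider instead the single process
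\[
(\delta-\tau_t)\left(\Delta_t-\tfrac12\tau_tv_t\right),\qquad\text{where}\quad\tau_t\triangleq t-\pi(t),\quad v_t\triangleq b(x_{\pi(t)}).
\]
It is of second order in $\eps+\delta$, and it vanishes at both ends of every sampling interval. By the product rule, its differential is $(\frac{\delta}{2}v_t-\Delta_t)\,dt$ up to terms of second order. Subtracting a multiple of it from the state therefore does the averaging. What remains is a contracting equation with small forcing, and the same moment inequality (Lemma \ref{L:Moment}) that gives the {\sc lln} finishes the proof. For \eqref{E:SDE} we need no preliminary bounds on the moments or increments of $X^{\eps,\delta}$, no fundamental solution, no Riemann sums and no Burkholder--Davis--Gundy inequality.

The extra drift in \eqref{E:Z} was found by Dhama and Pahlajani on finite time intervals, first for linear systems \cite{DP20} and then for nonlinear ones \cite{DP23}. Jump noise is treated in \cite{Dha22}, and random sampling times in the recent paper \cite{IK26}. The proofs in \cite{DP20,DP23,IK26} also proceed by decomposition and term-by-term estimation. Their bounds have the supremum over a finite time interval inside the expectation, and are not implied by ours. We know of no proof of the uniform-in-time results other than that of \cite{DS24}.

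The tools that we combine are classical. Lemma \ref{L:Moment} is a version of the exponentially weighted It\^o estimate used in \cite{FG20} and \cite[Section 3]{DS24}. The induction in Section \ref{S:LLN} is an argument of Halanay type; see \cite{BB05} for such arguments for stochastic delay equations. Removing an oscillating drift by adding a small process is the corrector, or perturbed test function, method of averaging theory \cite{Kus84,PV01}. Integration by parts against $\delta-\tau_t$ is familiar from the error analysis of the Euler scheme, and $\delta-\tau_t$ and $\frac12\tau_t(\delta-\tau_t)$ are, up to sign, the Peano kernels of the rectangle and trapezoidal rules \cite{DR84}. Joint error estimates in the step size and the noise size for numerical schemes go back to \cite{MT97}. What we add is the particular corrector above and the resulting argument.

The assumptions and results are stated in Section \ref{S:Results}, together with a multidimensional version, an application and two examples. Sections \ref{S:LLN} and \ref{S:CLT} contain the complete proofs of Theorems \ref{T:LLN} and \ref{T:CLT}. The multidimensional version is proved in Section \ref{S:Gen}.

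\subsection*{Notation and conventions}
Throughout, $\eps,\delta\in(0,1]$ and $x_0$ is deterministic. In proofs we write
\[
X\triangleq X^{\eps,\delta},\qquad Y\triangleq X-x,\qquad h\triangleq\eps+\delta .
\]
The symbol $D$ denotes differentiation, $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices), and $\|\xi\|_p\triangleq(\BE|\xi|^p)^{1/p}$. Constants $C$ may depend on $p$, on $x_0$ and on the coefficients, but never on $t,\eps,\delta$ or $\cc$. We write $P_t=\OO(\eta)$ if $P$ is progressively measurable and
\[
\sup_{t\ge0}\|P_t\|_p\le C_p\,\eta\qquad\text{for every }p\in[1,\infty).
\]
By the Cauchy--Schwarz inequality, $\OO(\eta)\OO(\eta')=\OO(\eta\eta')$.

\section{Problem Statement, Main Results and Application}\label{S:Results}

\subsection{Problem Statement and Assumptions}
As in \cite{DS24}, we are given a solution of \eqref{E:SDE}, possibly a weak one, and $Z$ is driven by the same Brownian motion. We use the following conditions.

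\begin{assump}\label{A:Contr}
The function $f$ is locally Lipschitz, and $\kappa,\sigma$ are globally Lipschitz. For some $\lambda$ larger than the Lipschitz constant $L_\kappa$ of $\kappa$,
\[
(y-z)(f(y)-f(z))\le-\lambda|y-z|^2,\qquad y,z\in\BR.
\]
\end{assump}

\begin{assump}\label{A:Bdd}
The function $\sigma$ is bounded.
\end{assump}

\begin{assump}\label{A:Smooth}
The functions $f,\kappa$ are twice differentiable, and $D^2f$, $D^2\kappa$ grow at most polynomially.
\end{assump}

Put $\nu\triangleq\lambda-L_\kappa>0$. Assumption \ref{A:Contr} gives
\begin{equation}\label{E:b}
(y-z)\cdot(b(y)-b(z))\le-\nu|y-z|^2 .
\end{equation}
In particular, $Db\le-\nu$ when $b$ is differentiable. Taking $z=0$ in \eqref{E:b} shows that $|x_t|$ decreases whenever it exceeds $|b(0)|/\nu$. Thus $x_t$ and its derivative $b(x_t)$ are bounded, and
\begin{equation}\label{E:x}
|x_t|\le C,\qquad|x_t-x_{\pi(t)}|\le C\delta,\qquad t\ge0.
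\end{equation}

\begin{remark}
Assumptions \ref{A:Contr}, \ref{A:Bdd} and \ref{A:Smooth} follow from Assumptions A1, A2 and A3 of \cite{DS24}, respectively. That paper requires in addition that $L_\kappa<\lambda/2$, that $\kappa$ and $D^2\kappa$ are bounded, and that $\int_0^t\exp(m\int_s^tDb(x_u)\,du)\,ds$ is bounded in $t$ for $m=1,2$. The last condition is automatic, because $Db\le-\nu$.
\end{remark}

\subsection{Main Results}

\begin{theorem}[Law of Large Numbers Type Result]\label{T:LLN}
Suppose that Assumptions \ref{A:Contr} and \ref{A:Bdd} hold, and let $p\in[1,\infty)$. There is a constant $C$ such that for all $\eps,\delta\in(0,1]$, the solutions of \eqref{E:SDE} and \eqref{E:ODE} satisfy
\begin{equation}\label{E:LLN}
\sup_{t\ge0}\BE\left[|X_t^{\eps,\delta}-x_t|^p\right]\le C(\eps^p+\delta^p).
\end{equation}
\end{theorem}

The second result describes the fluctuations $Z_t^{\eps,\delta}=\eps^{-1}(X_t^{\eps,\delta}-x_t)$. It assumes no relation between $\eps$, $\delta$ and $\cc$.

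\begin{theorem}[Central Limit Theorem Type Result]\label{T:CLT}
Suppose that Assumptions \ref{A:Contr}, \ref{A:Bdd} and \ref{A:Smooth} hold, and let $p\in[1,\infty)$. There is a constant $C$ such that for all $\eps,\delta\in(0,1]$ and $\cc\in[0,\infty)$, with $Z$ the solution of \eqref{E:Z},
\begin{equation}\label{E:CLT}
\sup_{t\ge0}\BE\left[|Z_t^{\eps,\delta}-Z_t|^p\right]\le C\left[\eps^p+\frac{\delta^{2p}}{\eps^p}+\left|\frac{\delta}{\eps}-\cc\right|^p\right].
\end{equation}
\end{theorem}

\begin{remark}[Comparison]
The bound of \cite[Theorem 2.5]{DS24} is \eqref{E:LLN} with the additional term $\delta^{p/2}\eps^p$. The bound of \cite[Theorem 2.6]{DS24}, in which $\cc=\lim\delta/\eps$, is \eqref{E:CLT} with the additional terms
\[
\left(\frac{\delta^p}{\eps^p}+1\right)\left(\delta^p+\eps^p+\delta^{p/2}\eps^p\right)^{1/2}+\delta^{p/2}.
\]
Both theorems therefore follow from ours, in the regime $\cc=0$ as well as for $\cc\in(0,\infty)$. If $\delta=\cc\eps$ with $\cc>0$ fixed, the earlier fluctuation bound is of order $\eps^{p/2}$, whereas \eqref{E:CLT} is of order $\eps^p$.
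\end{remark}

\subsection{A generalization of the model}
Section 2.3 of \cite{DS24} states, without a separate proof, an extension to the equation
\begin{equation}\label{E:SDE-gen}
dX_t^{\eps,\delta}=\left\{f(X_t^{\eps,\delta})+g(X_t^{\eps,\delta})\kappa(X_{\pi(t)}^{\eps,\delta})\right\}dt+\eps\sigma(X_t^{\eps,\delta})\,dW_t,\qquad X_0^{\eps,\delta}=x_0\in\BR^n.
\end{equation}
Here $f,g,\kappa,\sigma$ take values in $\BR^n,\BR^{n\times d},\BR^d,\BR^{n\times n}$, and $W$ is $n$-dimensional. Our method covers this equation too.

\begin{proposition}\label{P:Gen}
Let $f$ be locally Lipschitz with polynomial growth, and let $g,\kappa,\sigma$ be bounded and Lipschitz. Suppose that $b\triangleq f+g\kappa$ satisfies \eqref{E:b} on $\BR^n$ for some $\nu>0$, and let $x$ solve $dx_t/dt=b(x_t)$ from $x_0$. Then \eqref{E:LLN} holds for \eqref{E:SDE-gen}. If moreover $f,g,\kappa$ are twice differentiable with second derivatives of polynomial growth, then \eqref{E:CLT} holds, with $gD\kappa$ in place of $D\kappa$ in \eqref{E:Z}.
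\end{proposition}

The hypotheses of the first assertion follow from (A1)$'$ and (A2)$'$ of \cite{DS24}. The condition on second derivatives is not listed in that section, but it is the counterpart of the one imposed there in the scalar case.

\subsection{An application of Theorem \ref{T:CLT}}
Since the constant in \eqref{E:CLT} does not depend on $\cc$, we obtain a Gaussian approximation that is valid for every ratio $\delta/\eps$. Let $U$ be the solution of \eqref{E:Z} with $\cc=0$, and let $V$ solve
\[
\frac{dV_t}{dt}=Db(x_t)V_t-\frac12D\kappa(x_t)b(x_t),\qquad V_0=0.
\]

\begin{corollary}
Under Assumptions \ref{A:Contr}, \ref{A:Bdd} and \ref{A:Smooth}, for each $p\in[1,\infty)$ there is a constant $C$ such that for all $\eps,\delta\in(0,1]$,
\[
\sup_{t\ge0}\big\|X_t^{\eps,\delta}-x_t-\eps U_t-\delta V_t\big\|_p\le C(\eps^2+\delta^2).
\]
\end{corollary}

\begin{proof}
By linearity, $Z=U+\cc V$. Apply Theorem \ref{T:CLT} with $\cc=\delta/\eps$ and multiply by $\eps^p$.
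\end{proof}

\subsection{Examples}
The first example concerns the assumptions, and the second concerns the rate.

\subsection*{Example 1}
The coefficients $f(y)=-3y$, $\kappa(y)=-0.3166y$, $\sigma=1$ are studied numerically in \cite[Example 3]{DS24}. They fall outside the theorems of that paper because $\kappa$ is unbounded, but they satisfy Assumptions \ref{A:Contr}--\ref{A:Smooth}. Examples 2 and 4 of \cite{DS24} violate Assumption \ref{A:Contr} and are not covered here.

\subsection*{Example 2}
For $p\ge2$, the term $\eps^p$ in \eqref{E:CLT} cannot be replaced by $o(\eps^p)$. Take $f(y)=-y$, $\kappa=0$, $\sigma(y)=1+\sin y$ and $x_0=0$, with $\delta=\eps^3$ and $\cc=0$. Then $x\equiv0$ and
\[
Z_t=\int_0^te^{s-t}\,dW_s,\qquad Z_t^{\eps,\delta}-Z_t=\int_0^te^{s-t}\sin(X_s)\,dW_s.
\]
Theorems \ref{T:LLN} and \ref{T:CLT} give $\sin X_s=X_s+\OO(\eps^2)=\eps Z_s+\OO(\eps^2)$. By It\^o's isometry,
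\[
\lim_{\eps\searrow0}\eps^{-2}\,\BE|Z_1^{\eps,\delta}-Z_1|^2=\int_0^1e^{2(s-1)}\,\BE[Z_s^2]\,ds>0,
\]
while the other two terms in \eqref{E:CLT} are $o(\eps^p)$.

\section{{\sc lln} Type Result: Proof of Theorem \ref{T:LLN}}\label{S:LLN}

Both theorems rest on the following inequality, which is proved in Section \ref{SS:Moment}. We state it in $\BR^n$, since the proof is the same.

\begin{lemma}\label{L:Moment}
Let $\rho>0$ and $p\ge2$. Let $R$ be an It\^o process in $\BR^n$ with
\[
dR_t=(A_t+F_t)\,dt+G_t\,dW_t,\qquad R_0=0,\qquad R_t\cdot A_t\le-\rho|R_t|^2,
\]
where $A,F,G$ are progressively measurable. Then for every $t>0$,
\[
\|R_t\|_p\le\frac1\rho\,\sup_{s<t}\|F_s\|_p+\sqrt{\frac{p-1}{\rho}}\,\sup_{s<t}\|G_s\|_p .
\]
In particular, if $\rho$ is fixed and $F,G$ are $\OO(\eta)$, then so is $R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:LLN}]
We may assume that $p\ge2$. Apply Lemma \ref{L:Moment} to $Y=X-x$, with $\rho=\lambda$ and
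\[
A_s=f(X_s)-f(x_s),\qquad F_s=\kappa(X_{\pi(s)})-\kappa(x_s),\qquad G_s=\eps\sigma(X_s).
\]
We have $|G_s|\le C\eps$ and, by \eqref{E:x}, $|F_s|\le L_\kappa|Y_{\pi(s)}|+C\delta$. Hence, for some constant $C_0$,
\[
\|Y_t\|_p\le\theta\max_{0\le j\delta<t}\|Y_{j\delta}\|_p+C_0h,\qquad\theta\triangleq L_\kappa/\lambda<1,
\]
where $j$ runs over integers. Put $M\triangleq C_0h/(1-\theta)$. If $\|Y_t\|_p\le M$ on $[0,k\delta]$, then $\|Y_t\|_p\le\theta M+C_0h=M$ on $(k\delta,(k+1)\delta]$. Since $Y_0=0$, induction on $k$ gives $\|Y_t\|_p\le M$ for all $t\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{L:Moment}}\label{SS:Moment}
Put $H\triangleq|F|^2/\rho^2+(p-1)|G|^2/\rho$. By It\^o's formula, the drift of $|R|^p$ is at most
\[
p|R|^{p-2}\Big(-\rho|R|^2+|R||F|+\frac{p-1}{2}|G|^2\Big)
\le\frac{\rho p}{2}|R|^{p-2}\big(H-|R|^2\big)
\le\rho\big(H^{p/2}-|R|^p\big).
\]
The first inequality uses $2|R||F|\le\rho|R|^2+|F|^2/\rho$. The second holds because the convex function $u\mapsto u^{p/2}$ lies above its tangent at $u=|R|^2$. Consequently,
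\[
e^{\rho t}|R_t|^p\le\int_0^t\rho e^{\rho s}H_s^{p/2}\,ds+N_t
\]
for a continuous local martingale $N$ with $N_0=0$. Stop along a localizing sequence for $N$, take expectations and apply Fatou's lemma. This gives
\[
\BE|R_t|^p\le\int_0^t\rho e^{-\rho(t-s)}\,\BE\big[H_s^{p/2}\big]\,ds\le\sup_{s<t}\big\|H_s^{1/2}\big\|_p^p .
\]
The lemma follows, since $H^{1/2}\le|F|/\rho+\sqrt{(p-1)/\rho}\,|G|$. \qed

\section{{\sc clt} Type Result: Proof of Theorem \ref{T:CLT}}\label{S:CLT}

In Section \ref{SS:CLT} we linearize the equation for $Y$, introduce the corrector and deduce the theorem. The properties of the corrector are verified in Section \ref{SS:Corr}. We use the notation
\[
\tau_t=t-\pi(t),\qquad\Delta_t=X_t-X_{\pi(t)},\qquad v_t=b(x_{\pi(t)}),\qquad J\triangleq D\kappa,\qquad K_t\triangleq J(x_{\pi(t)}).
\]
The functions $v$ and $K$ are deterministic, bounded, and constant on each sampling interval.

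\subsection{Proof of Theorem \ref{T:CLT}}\label{SS:CLT}
By Theorem \ref{T:LLN} and \eqref{E:x}, the four processes $X_t$, $X_{\pi(t)}$, $x_t$, $x_{\pi(t)}$ are $\OO(1)$, and their convex hull has diameter $\OO(h)$. In particular, $\Delta_t=\OO(h)$, and any function of polynomial growth is bounded on this hull by an $\OO(1)$ process. Let $P,P',P''$ each be one of the four processes. The mean value inequality gives
\begin{equation}\label{E:Taylor}
\varphi(P)-\varphi(P')=\OO(h),\qquad\varphi(P)-\varphi(P')=D\varphi(P'')(P-P')+\OO(h^2),
\end{equation}
the first when $D\varphi$ has polynomial growth and the second when $D^2\varphi$ does. The drift $B_t$ of $X$ therefore satisfies
\begin{equation}\label{E:Drift}
B_t=b(X_t)-\big[\kappa(X_t)-\kappa(X_{\pi(t)})\big]=b(x_t)+Db(x_t)Y_t-K_t\Delta_t+\OO(h^2).
\end{equation}
Since $\sigma$ is Lipschitz and $\eps\le h$, it follows that
\begin{equation}\label{E:Y}
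dY_t=\big\{Db(x_t)Y_t-K_t\Delta_t+\OO(h^2)\big\}\,dt+\big\{\eps\sigma(x_t)+\OO(h^2)\big\}\,dW_t .
\end{equation}
The next proposition lets us exchange the term $K_t\Delta_t$ for its time average.

\begin{proposition}\label{P:Corr}
Under Assumptions \ref{A:Contr}, \ref{A:Bdd} and \ref{A:Smooth}, the corrector
\[
Q_t\triangleq(\delta-\tau_t)\,K_t\left(\Delta_t-\tfrac12\tau_tv_t\right)
\]
is a continuous It\^o process with $Q_0=0$, $Q_t=\OO(h^2)$ and
\begin{equation}\label{E:Q}
dQ_t=\Big\{\frac{\delta}{2}J(x_t)b(x_t)-K_t\Delta_t+\OO(h^2)\Big\}\,dt+\OO(h^2)\,dW_t .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
Let $R\triangleq Y-\eps Z-Q$, so that $R_0=0$. Subtract \eqref{E:Q} and $\eps$ times \eqref{E:Z} from \eqref{E:Y}. The terms $K_t\Delta_t$ cancel, as do the terms $\eps\sigma(x_t)$. Since $Db(x_t)Q_t=\OO(h^2)$, we are left with
\[
dR_t=\Big\{Db(x_t)R_t+\frac{\cc\eps-\delta}{2}J(x_t)b(x_t)+\OO(h^2)\Big\}\,dt+\OO(h^2)\,dW_t .
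\]
By \eqref{E:b}, Lemma \ref{L:Moment} applies with $A_t=Db(x_t)R_t$ and $\rho=\nu$. As $J(x_t)b(x_t)$ is bounded, it gives $R_t=\OO(h^2+|\delta-\cc\eps|)$. Therefore
\[
Z_t^{\eps,\delta}-Z_t=\frac{R_t+Q_t}{\eps}=\OO\Big(\eps+\frac{\delta^2}{\eps}+\Big|\frac{\delta}{\eps}-\cc\Big|\Big),
\]
which is \eqref{E:CLT}.
\end{proof}

\subsection{Proof of Proposition \ref{P:Corr}}\label{SS:Corr}
Since $0\le\tau_t<\delta\le h$ and $\Delta_t=\OO(h)$, we have $Q_t=\OO(h^2)$. At $t=k\delta$, both $\tau_t$ and $\Delta_t$ vanish, so $Q_{k\delta}=0$. As $t\nearrow(k+1)\delta$, the factor $\delta-\tau_t$ tends to zero. Hence $Q$ is continuous, and it suffices to compute its differential inside each sampling interval. There $K$ and $v$ are constant, $d\tau_t=dt$ and $d\Delta_t=dX_t$, so the product rule gives
\begin{align*}
dQ_t&=-K_t\left(\Delta_t-\tfrac12\tau_tv_t\right)dt+(\delta-\tau_t)K_t\left(dX_t-\tfrac12v_t\,dt\right)\\
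&=K_t\left(\tfrac{\delta}{2}v_t-\Delta_t\right)dt+(\delta-\tau_t)K_t\left(dX_t-v_t\,dt\right).
\end{align*}
By \eqref{E:Drift} and \eqref{E:Taylor}, $B_t=b(x_t)+\OO(h)=v_t+\OO(h)$. Thus $dX_t-v_t\,dt=\OO(h)\,dt+\OO(h)\,dW_t$, and the last term above is $\OO(h^2)\,dt+\OO(h^2)\,dW_t$. Finally, the first part of \eqref{E:Taylor} with $\varphi=Jb$ gives $K_tv_t=J(x_t)b(x_t)+\OO(h)$. This proves \eqref{E:Q}. \qed

\section{The generalized model: Proof of Proposition \ref{P:Gen}}\label{S:Gen}

The bounds \eqref{E:x} follow from \eqref{E:b} as before. The drift of $X$ is now
\[
B_t=b(X_t)+F_t,\qquad F_t\triangleq-g(X_t)\big[\kappa(X_t)-\kappa(X_{\pi(t)})\big].
\]
Lemma \ref{L:Moment} applies to $Y$ with this $F$, and with $A_t=b(X_t)-b(x_t)$, $G_t=\eps\sigma(X_t)$ and $\rho=\nu$. Since $F$ and $G$ are bounded, $Y_t=\OO(1)$, and hence $B_t=\OO(1)$. We use Minkowski's inequality and the Burkholder--Davis--Gundy inequality \cite[Theorem 3.3.28]{KS91},
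\[
\Big\|\int_s^tG_u\,dW_u\Big\|_p\le C\,\Big\|\Big(\int_s^t|G_u|^2\,du\Big)^{1/2}\Big\|_p,
\]
with $s=\pi(t)$, to obtain $\Delta_t=\OO(\delta+\eps\sqrt\delta)$. Thus $F_t=\OO(h)$, and a second application of the lemma gives $Y_t=\OO(h)$. This is \eqref{E:LLN}.

For the second assertion, set $J\triangleq gD\kappa$ and $K_t\triangleq J(x_{\pi(t)})$. The estimates \eqref{E:Taylor} hold in $\BR^n$ for the same reason as in $\BR$, and they give
\[
F_t=-\big[g(x_{\pi(t)})+\OO(h)\big]\big[D\kappa(x_{\pi(t)})\Delta_t+\OO(h^2)\big]=-K_t\Delta_t+\OO(h^2).
\]
So $B_t$ again equals the right-hand side of \eqref{E:Drift}. Moreover, \eqref{E:b} implies $y\cdot Db(x_t)y\le-\nu|y|^2$ for all $y\in\BR^n$. The rest of Section \ref{S:CLT}, from \eqref{E:Y} on, now applies word for word and yields \eqref{E:CLT}. \qed

\section*{Conclusions}
For the contractive systems considered here, one moment inequality gives both uniform-in-time limit theorems of \cite{DS24}, once the sampling error has been absorbed into an explicit corrector. The factor $\frac12$ in the effective drift comes from the product rule. The corrector also turns the Brownian part of the sampling error into a stochastic integral whose integrand has size $\eps\delta$, which is why the term $\delta^{p/2}$ is absent from \eqref{E:CLT}.

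\end{document}
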